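\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Oracle complexity of non-smooth convex minimization under assumptions along segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the restrictions of a convex function to segments imply about the complexity of minimizing it to accuracy $\eps$ on a set of radius $R$ in a Euclidean space of arbitrary dimension. Only first-order oracle calls are counted, and the bounds below hold up to logarithmic factors, which involve a Lipschitz constant.

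If every segment contains a subsegment of relative length $1/k$ on which the function is $L$-smooth, then an adaptive method needs $O(k^2(1+\sqrt{LR^2/\eps}))$ calls. No smoothness is required on the rest of the segment. Next, consider Lipschitz functions whose derivative along every line varies by at most $\Delta_k$ after its $k$ largest jumps are removed, for all $k\geqslant0$. The complexity of this class is $\min_k(k+1)(1+\Delta_k^2R^2/\eps^2)$. For $p$-summable jumps with $0<p<1$, the exponent of $1/\eps$ is $\min\{2,p/(1-p)\}$. Finally, a bound $\Delta$ on the sum of the diameters of the subdifferentials at the isolated kinks of every segment gives no gain over $\Delta^2R^2/\eps^2$, even for polyhedral functions.
\end{abstract}

\section*{Introduction}

In high dimension, minimizing a Lipschitz convex function to accuracy $\eps$ takes of order $\eps^{-2}$ subgradient evaluations, while $\eps^{-1/2}$ suffice for a smooth function \cite{NY,Nesterov}. Inexact oracles \cite{DGN} and universal methods \cite{Nesterov} connect these cases by treating non-smoothness as an error in a quadratic model. In this direction Stonyakin \cite{Ston19} considered convex functions satisfying
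\begin{equation}\label{model}
f(y)\leqslant f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\Delta\|y-x\|+\delta
\end{equation}
for all $x,y$. For $\delta=0$ he obtained, up to a logarithm, the estimate
\begin{equation}\label{rate}
O\left(\sqrt{\frac{LR^2}{\eps}}+\frac{\Delta^2R^2}{\eps^2}\right).
\end{equation}
Unlike gradient sliding \cite{Lan16}, this does not require a decomposition of $f$ into a smooth and a non-smooth term. The assumption concerns only the restrictions of $f$ to segments. In \cite{Ston18,Ston19} the parameter $\Delta$ is interpreted as a bound on the sum of the diameters of the subdifferentials met along a segment.

Later works introduced other measures of non-smoothness. Diakonikolas and Guzm\'an \cite{DG} bound the variation of the subgradient on small balls. Zhang and Sra \cite{ZS} and Lin and Zhang \cite{LZ} assume that the domain is covered by finitely many unknown smooth pieces; the accelerated bound in \cite{LZ} is proportional to the number of pieces. Gladin \cite{Gladin} gives a cutting-plane method that adapts to gradients lying near a fixed unknown subspace.

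The present paper asks what information along segments is enough for fast minimization. We obtain three results.

The first is that \emph{inequality \eqref{model} is needed only on a fixed fraction of every segment}. Suppose that every segment contains a subsegment of relative length $1/k$ on which \eqref{model} holds with $\delta=0$. Then \eqref{rate} remains valid up to a factor polynomial in $k$ and a logarithmic factor. The good subsegments are unknown to the method. The function may have infinitely many pieces, and its Lipschitz constant enters only under the logarithm.

The second result determines, up to logarithms, the complexity of every class of globally Lipschitz functions defined by bounds on the variation of the derivative along lines after removal of the largest jumps. For $p$-summable jumps, a polynomial improvement over $\eps^{-2}$ is possible exactly when $p<2/3$.

The third result concerns the optimality of \eqref{rate} when $\Delta$ is the sum of diameters. The classical lower bound does not settle this. The function $G\max_{i\leqslant N}x_i$ has $N-1$ kinks of diameter $\sqrt2\,G$ on some segments, so it gives only $(\Delta R/\eps)^{2/3}$. We construct polyhedral functions that require $\Delta^2R^2/\eps^2$ calls up to logarithms.

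The upper bounds use the topological proof of the two-dimensional Dvoretzky theorem, given by Milman following an idea of Gromov \cite{Milman,BIT}. We apply it simultaneously to many level sets of a non-homogeneous function. The method combines centers of gravity \cite{Levin}, a Gaussian version of the entropic barrier \cite{BE}, accelerated level methods \cite{Lan15} and minimization over small balls \cite{Ball}.

The paper consists of an introduction, four sections and a conclusion. Section~1 describes the method and bounds its complexity in terms of almost flat directions of $f$. Section~2 produces such directions from a model on a fraction of every segment (Theorems~\ref{geom} and~\ref{main}). Section~3 treats classes defined by jumps of the derivative (Theorem~\ref{profile}). Section~4 proves the lower bound for the sum of diameters (Theorem~\ref{diam}).

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is a closed ball. We minimize a convex function $f:\R^n\to\R$ on a convex compact set $Q$ with $x^0\in Q\subset B(x^0,R)$. We write $x_*$ for a minimizer, $f^*=f(x_*)$, $M$ for a Lipschitz constant of $f$ on $B(x^0,5R)$, and
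\[
\Lambda=\ln(2+MR/\eps).
\]
An oracle call at $x\in Q$ returns $f(x)$ and a subgradient $\nabla f(x)$. Other computations are not counted. Upper bounds hold for any choice of subgradients, and lower bounds are proved for the subgradient of least norm. The constants $c,C>0$ and those in $O(\cdot)$ are absolute unless stated otherwise.

\section{An adaptive method and an estimate of its complexity in terms of almost flat directions}

We first introduce the quantity that controls the method.

\begin{definition}
For an integer $1\leqslant d\leqslant n$ and $r>0$ put
\[
W_d(r)=\sup_{x\in Q}\ \sup_{\dim E=d}\ \min_{v\in E,\ \|v\|=r}\bigl(\max\{f(x+v),f(x-v)\}-f(x)\bigr),
\]
where $E$ runs over linear subspaces. For $d>n$ put $W_d(r)=0$.
\end{definition}

Let $\gamma$ be the Gaussian measure $N(y,\sigma^2I)$. For a non-empty open convex set $P$ define
\[
A_P(\theta)=\ln\int_Pe^{\langle\theta,z\rangle}\,d\gamma(z),\qquad
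\Phi_P(z)=\sup_\theta\{\langle\theta,z\rangle-A_P(\theta)\}.
\]
We use two known facts.

\begin{itemize}
\item[(a)] The map $\nabla A_P$ is a diffeomorphism of $\R^n$ onto $P$ (see \cite[Theorem~3.6]{Brown}). Thus $\Phi_P$ is smooth on $P$. For $z\in P$ and $\theta=\nabla\Phi_P(z)$, the probability measure on $P$ proportional to $e^{\langle\theta,\cdot\rangle}d\gamma$ has mean $z$.
\item[(b)] For a log-concave probability density, every half-space containing the mean has probability at least $1/e$ \cite[Lemma~5.12]{LV}.
\end{itemize}
The function $\Phi_P$ is lower semicontinuous, and by separation it equals $+\infty$ outside $P$. Hence the minimum in the following procedure is attained in $X\cap P_{i-1}$.

\begin{algorithm}[ht]
\caption{Minimization on a small set.}\label{inner}
\begin{algorithmic}[1]
\REQUIRE a non-empty convex compact set $X\subset Q\cap B(y,r)$, an integer $m\geqslant1$.
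\STATE $\sigma^2:=2r^2/m$, $\gamma:=N(y,\sigma^2I)$, $P_0:=\R^n$.
\FOR{$i=1,\dots,m$, as long as $X\cap P_{i-1}\neq\emptyset$}
\STATE $z_i:=\argmin_{z\in X}\Phi_{P_{i-1}}(z)$.
\STATE $\ell_i(z):=f(z_i)+\langle\nabla f(z_i),z-z_i\rangle$, \ $P_i:=P_{i-1}\cap\{\ell_i<f(z_i)\}$.
\ENDFOR
\ENSURE the point $\bar z$ with the least value of $f$ among the $z_i$, and $\hat f:=\max_i\ell_i$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{local}
Let $r\leqslant R$, $\eta>0$ and $m\geqslant5d\ln(2+16Mr/\eta)$. Then the output of Algorithm~\ref{inner} satisfies
\[
f(\bar z)-\min_X\hat f\leqslant W_d(4r)+\eta .
\]
\end{lemma}

\begin{proof}
If $X\cap P_i=\emptyset$ for some $i$, then $\hat f\geqslant f(\bar z)$ on $X$ and we are done. Otherwise put $\phi_i=\min_X\Phi_{P_i}$, so that $\phi_0\geqslant0$.

Let $\theta=\nabla\Phi_{P_{i-1}}(z_i)$. By optimality, $\langle\theta,z-z_i\rangle\geqslant0$ for $z\in X$. Facts (a) and (b) give $A_{P_i}(\theta)\leqslant A_{P_{i-1}}(\theta)+\ln(1-1/e)$. Hence for $z\in X$
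\[
\Phi_{P_i}(z)\geqslant\langle\theta,z\rangle-A_{P_i}(\theta)\geqslant\phi_{i-1}-\ln(1-1/e).
\]
It follows that $\phi_m>0.45m$.

Suppose that the assertion fails, and let $u$ minimize $\hat f$ on $X$. Put $z=(u+\bar z)/2\in X$. Let $V$ be the span of the returned subgradients, so that $\dim V\leqslant m$, and put
\[
S=\{v\in V:\ f(\bar z\pm2v)\leqslant f(\bar z)+W_d(4r)+\eta\}.
\]
This set is convex and symmetric. For $v\in S$ and all $i$,
\[
\ell_i(z+v)=\tfrac12\ell_i(u)+\tfrac12\ell_i(\bar z+2v)<f(\bar z)\leqslant f(z_i).
\]
Thus $z+S+V^\perp\subset P_m$. Let $Z$ be a centered Gaussian vector in $V$ with covariance $\sigma^2I_V$. Restricting the integral in $A_{P_m}$ to $z+S+V^\perp$ and using symmetry, we get
\begin{equation}\label{upperphi}
\phi_m\leqslant\Phi_{P_m}(z)\leqslant\frac{\|z-y\|^2}{2\sigma^2}-\ln\Pr(Z\in S)\leqslant\frac m4-\ln\Pr(Z\in S).
\end{equation}

Put $\beta=\eta/(4Mr)$. We claim that $\Pr(Z\in S)\geqslant\frac12(1+2/\beta)^{-d}$. Markov's inequality gives $\Pr(\|Z\|\leqslant2r)\geqslant\frac12$. If $\dim V<d$, the claim follows by scaling, because $S$ contains the ball of radius $2r\min\{1,\beta\}$ in $V$.

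Let $\dim V\geqslant d$. Every $d$-dimensional subspace $E\subset V$ contains a unit vector $v$ with $f(\bar z\pm4rv)\leqslant f(\bar z)+W_d(4r)$. Then $2rv'\in S$ for all unit vectors $v'\in E$ with $\|v'-v\|\leqslant\beta$. The unit sphere of $E$ can be covered by $(1+2/\beta)^d$ caps of this radius, so such a cap has measure at least $(1+2/\beta)^{-d}$. The direction of $Z$ is independent of $\|Z\|$ and is distributed as a uniform direction in a uniformly random $E$. The claim follows.

Now \eqref{upperphi} gives $\phi_m\leqslant m/4+m/5=0.45m$, a contradiction.
\end{proof}

The outer method keeps a point $x$ and a lower bound $\underline f$. It runs through the pairs $(s,m)$ of powers of two in order of non-decreasing product $sm$.

\begin{algorithm}[ht]
\caption{Adaptive accelerated method.}\label{outer}
\begin{algorithmic}[1]
\REQUIRE $Q$, $x^0$, $R$, $\eps$.
\STATE $x:=x^0$, $\underline f:=f(x^0)-R\|\nabla f(x^0)\|$, $(s,m):=(1,1)$.
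\STATE If $f(x)-\underline f\leqslant\eps$, return $x$. Otherwise begin a stage: $U:=f(x)$, $\Gamma:=U-\underline f$, $u:=x^0$, $j:=0$.
\STATE Run Algorithm~\ref{inner} with $m$ steps, $y=(1-\frac1s)x+\frac1su$, $r=Rs^{-3/2}$ and
\[
X=\left(1-\tfrac1s\right)x+\tfrac1s\bigl(Q\cap B(u,R/\sqrt s)\bigr).
\]
\STATE If $f(\bar z)-\min_X\hat f>\Gamma/(8s)$, the stage \emph{fails}: take the next pair $(s,m)$ and go to step~2.
\STATE If $f(\bar z)\leqslant f(x)-\Gamma/(8s)$, set $x:=\bar z$; then go to step~2 if $f(x)\leqslant U-\Gamma/4$, and to step~3 otherwise.
\STATE $Y:=\{z\in Q:\hat f(z)\leqslant U-\Gamma/2\}$, $j:=j+1$. If $Y=\emptyset$ or $j=s$, set $\underline f:=U-\Gamma/2$ and go to step~2. Otherwise replace $u$ by its projection onto $Y$ and go to step~3.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{alg}
Algorithm~\ref{outer} returns a point $x\in Q$ with $f(x)-f^*\leqslant\eps$. If
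\begin{equation}\label{cond}
W_d(4Rs^{-3/2})\leqslant\frac{\eps}{16s}
\end{equation}
for some $d$ and some power of two $s$, then it makes $O(ds\Lambda^2)$ oracle calls.
\end{theorem}

\begin{proof}
We first check that $\underline f\leqslant f^*$ at all times. At step~6 we have $\min_X\hat f>f(x)-\Gamma/(4s)$. Since $\hat f$ is convex and $\hat f\leqslant f$, every $z\in Q\cap B(u,R/\sqrt s)$ satisfies
\[
\left(1-\tfrac1s\right)f(x)+\tfrac1s\hat f(z)>f(x)-\frac\Gamma{4s}.
\]
Therefore $\hat f(z)>f(x)-\Gamma/4>U-\Gamma/2$, and the distance from $u$ to $Y$ exceeds $R/\sqrt s$.

If $f^*\leqslant U-\Gamma/2$, then $x_*\in Y$, and projecting onto $Y$ decreases $\|u-x_*\|^2$ by more than $R^2/s$. This cannot happen $s$ times in one stage. So every update of $\underline f$ is valid.

A stage contains at most $2s$ updates of $x$ and at most $s$ executions of step~6. It costs at most $3sm$ calls. The gap $f(x)-\underline f$ never increases, and a stage that does not fail multiplies it by at most $3/4$. The initial gap is at most $MR$, so there are $O(\Lambda)$ such stages.

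Assume \eqref{cond}. Lemma~\ref{local} with $\eta=\eps/(16s)$ shows that the pair $(s,m)$ never fails for a suitable power of two $m=O(d\Lambda)$. So the product $T$ of the last pair used is $O(ds\Lambda)$. Moreover, \eqref{cond} always holds for $d=1$ and $s\geqslant(64MR/\eps)^2$. Hence the method always stops, and $\ln(2T)=O(\Lambda)$.

There are $l+1$ pairs with product $2^l$, and each fails at most once. The failed stages therefore cost $O(T\ln(2T))$ calls, and the others cost $O(T\Lambda)$.
\end{proof}

\section{The $(\delta,\Delta,L)$-model on a fraction of every segment and the accelerated rate of convergence}

We now weaken \eqref{model}. Below, $f'(x;v)$ is the directional derivative.

\begin{definition}\label{frac}
Let $k\geqslant1$ be an integer. We say that $f$ admits a $(\delta,\Delta,L)$-model on a fraction $1/k$ of every segment if each segment $I\subset\R^n$ contains a subsegment $I'$ of length $|I|/k$ such that
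\[
f(y)\leqslant f(x)+f'(x;y-x)+\frac L2\|y-x\|^2+\Delta\|y-x\|+\delta\qquad\forall x,y\in I'.
\]
\end{definition}

\begin{example}
Let $f(x)=g(x)+\sum_{i=1}^q\varphi_i(\langle a_i,x\rangle)$, where $g$ is convex and $L$-smooth and each $\varphi_i''$ is an arbitrary finite positive measure on the middle-thirds Cantor set. Every interval has an open subinterval of relative length $1/9$ that misses the Cantor set. So Definition~\ref{frac} holds with $k=9^q$ and $\delta=\Delta=0$, however large the measures are.
\end{example}

\begin{example}
Let $f=g_0+\sum_{i=1}^q\max\{0,g_i\}$, where each $g_i$ is convex and $L_i$-smooth. Each set $\{g_i\leqslant0\}$ meets a line in an interval. So Definition~\ref{frac} holds with $k=2q+1$, $L=\sum L_i$ and $\delta=\Delta=0$. The number of pieces in the sense of \cite{ZS,LZ} can be $2^q$.
\end{example}

For a segment $I=[a,b]$, denote the second difference by $D(I)=f(a)+f(b)-2f(\frac{a+b}2)$. For an arbitrary convex $f$ define
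\[
\omega_k(r)=\sup_{|I|=r}\ \min_{I'\subset I,\ |I'|=r/k}D(I').
\]
By convexity, $D([a,b])\leqslant f(b)-f(a)-f'(a;b-a)$. So Definition~\ref{frac} implies
\begin{equation}\label{omega}
k^2\omega_k(r)\leqslant\frac L2r^2+k\Delta r+k^2\delta .
\end{equation}

To pass from $\omega_k$ to $W_d$ we need two lemmas. Together they form the Gromov--Milman argument \cite{Milman,BIT}. We include proofs in the form required here.

\begin{lemma}\label{BU}
Let $\Psi_1,\dots,\Psi_q$ be continuous complex functions on the unit sphere of $\C^{q+1}$. Suppose that $\Psi_j(e^{\ii\alpha}v)=e^{\ii l_j\alpha}\Psi_j(v)$ for all $\alpha$ and $v$, where the $l_j$ are positive integers. Then the $\Psi_j$ have a common zero.
\end{lemma}

\begin{proof}
Otherwise $\Psi/\|\Psi\|$ maps $S^{2q+1}$ to $S^{2q-1}$. It is equivariant for free actions of a cyclic group of prime order greater than all $l_j$. By Dold's theorem \cite{Dold}, a map $S^a\to S^b$ that is equivariant for free actions of a non-trivial finite group exists only if $a\leqslant b$.
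\end{proof}

\begin{lemma}\label{round}
Let $p(\theta)$ be the value at $e^{\ii\theta}$ of a non-negative sublinear function on $\C=\R^2$. Suppose that $p$ has mean $1$ and that its Fourier coefficients of orders $1,\dots,K$ vanish, where $K\geqslant4$. Then $|p(\theta)-1|\leqslant20/K^2$ for all $\theta$.
\end{lemma}

\begin{proof}
Let $\alpha$ be a random angle with the Fej\'er--Korovkin density, proportional to
\[
\Bigl|\sum_{l=0}^K\sin\frac{(l+1)\pi}{K+2}\,e^{\ii l\alpha}\Bigr|^2 .
\]
This is an even trigonometric polynomial of degree $K$, and $\E\cos\alpha=\kappa:=\cos\frac\pi{K+2}$. By assumption, $\E p(\theta\pm\alpha)=1$. Sublinearity and non-negativity give $p(\theta+\alpha)+p(\theta-\alpha)\geqslant2p(\theta)\cos\alpha$. Taking expectations, we get $\kappa p\leqslant1$.

Thus $\kappa p$ is the support function of a compact subset of the unit disk. Lift this subset vertically to the upper unit hemisphere in $\R^3$. The distance from $(e^{\ii\theta},0)$ to the lifted set is $h(\theta)=\sqrt{2-2\kappa p(\theta)}$. Since $\E h(\theta+\alpha)^2=\E|e^{\ii\alpha}-1|^2=2-2\kappa$, the triangle inequality gives
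\[
h(\theta)\leqslant\E h(\theta+\alpha)+\E|e^{\ii\alpha}-1|\leqslant2\sqrt{2-2\kappa}.
\]
Hence $4-3/\kappa\leqslant p\leqslant1/\kappa$. Finally, $3(1/\kappa-1)\leqslant20/K^2$.
\end{proof}

\begin{theorem}\label{geom}
For every $k\geqslant1$ there is $d=O(k^2)$ such that every convex function $f:\R^n\to\R$ satisfies
\[
W_d(r)\leqslant1536\,k^2\omega_k(r)\qquad\forall r>0 .
\]
\end{theorem}

\begin{proof}
Put
\[
q=8k,\quad h=\frac1q,\quad K=240q,\quad \xi=\frac{20}{K^2}=\frac{h^2}{2880},\quad d=2K(q+1)+3 .
\]
Fix $x$ and a subspace $E$ of dimension $d$. Inside $E$ choose a subspace of dimension $d-1$ orthogonal to $\nabla f(x)$, and identify it isometrically with $\C^{K(q+1)+1}$. For $\zeta>0$ define on it
\[
F(y)=f(x+y)-f(x)+\zeta\|y\| .
\]
Then $F(0)=0$ and $F(y)\geqslant\zeta\|y\|$. So $F$ increases strictly to infinity along every ray from $0$.

\emph{Step 1. A plane with many almost circular level curves.}
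Let $\rho(\tau)=\sqrt{1+\tau^2}$ and $\tau_j=1+jh$ for $j=0,\dots,q$. For a unit vector $v$ and $t>0$, let $p_{v,t}(\theta)$ be the gauge of the planar set $\{z\in\C:F(rzv)\leqslant t\}$ at $e^{\ii\theta}$. It is jointly continuous in $(v,t,\theta)$ and decreases strictly from $\infty$ to $0$ as $t$ grows. Hence there is a unique $t_j(v)>0$ for which $p_{v,t_j(v)}$ has mean $1/\rho(\tau_j)$, and $t_j$ is continuous.

We have $p_{e^{\ii\alpha}v,t}(\theta)=p_{v,t}(\theta+\alpha)$, and so $t_j(e^{\ii\alpha}v)=t_j(v)$. Lemma~\ref{BU} therefore applies to the Fourier coefficients of orders $1,\dots,K$ of the $q+1$ functions $p_{v,t_j(v)}$. Fix a common zero $v$ and write $t_j=t_j(v)$. By Lemma~\ref{round} and the inequality $\rho(\tau_j)\leqslant\sqrt5$,
\begin{equation}\label{levels}
\begin{aligned}
F(rzv)&\leqslant t_j&&\text{if }|z|\leqslant\rho(\tau_j)-5\xi,\\
F(rzv)&\geqslant t_j&&\text{if }|z|\geqslant\rho(\tau_j)+5\xi .
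\end{aligned}
\end{equation}
In particular, $F(\pm rv)\leqslant t_0$.

\emph{Step 2. A segment that is curved on all its parts.}
Consider the convex functions $\varphi(\tau)=F(r(1+\ii\tau)v)$ and $\psi(b)=F(rbv)$. Since $\rho'\geqslant1/2$ on $[0.6,\infty)$, \eqref{levels} gives increasing sequences $a_j$ and $b_j$ with
\[
\varphi(a_j)=\psi(b_j)=t_j,\qquad|a_j-\tau_j|\leqslant10\xi,\qquad|b_j-\rho(\tau_j)|\leqslant5\xi .
\]
Introduce the slopes
\[
A_j=\frac{t_{j+1}-t_j}{a_{j+1}-a_j},\qquad B_j=\frac{t_{j+1}-t_j}{b_{j+1}-b_j},\qquad c_j=\frac{b_{j+1}-b_j}{a_{j+1}-a_j},
\]
so that $A_j=B_jc_j$. Convexity of $\psi$ and $\psi(0)=0$ give $B_{j+1}\geqslant B_j\geqslant t_0/b_0\geqslant t_0/2$.

The number $c_j$ differs from $(\rho(\tau_{j+1})-\rho(\tau_j))/h$ by at most $60\xi/h$. As $\rho''\geqslant1/12$ on $[1,2]$, we obtain
\[
c_{j+1}-c_j\geqslant\frac h{12}-\frac{120\xi}h=\frac h{24}.
\]
Consequently the measure $\varphi''$ satisfies
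\[
\varphi''([a_j,a_{j+2}])\geqslant A_{j+1}-A_j\geqslant B_j(c_{j+1}-c_j)\geqslant\frac{t_0h}{48}.
\]

Take any subinterval of $[1,2]$ of length $1/k=8h$, with midpoint $\bar\tau$. Its middle half contains some $[a_j,a_{j+2}]$. Hence the second difference of $\varphi$ on it is
\[
\int(4h-|\tau-\bar\tau|)_+\,\varphi''(d\tau)\geqslant2h\cdot\frac{t_0h}{48}=\frac{t_0}{1536k^2}.
\]

The segment $\{x+r(1+\ii\tau)v:1\leqslant\tau\leqslant2\}$ has length $r$. The term $\zeta\|y\|$ adds at most $\zeta r$ to any second difference on it. Therefore
\[
f(x\pm rv)-f(x)\leqslant t_0\leqslant1536k^2(\omega_k(r)+\zeta r).
\]
Letting $\zeta\to0$ completes the proof.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[1)] Let $f:\R^n\to\R$ be convex. If $k^2\omega_k(4Rs^{-3/2})\leqslant c\eps/s$ for some $k$ and some power of two $s$, then Algorithm~\ref{outer} makes $O(k^2s\Lambda^2)$ oracle calls.
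\item[2)] Let $f$ admit a $(\delta,\Delta,L)$-model on a fraction $1/k$ of every segment, and put
\[
S=1+\sqrt{\frac{LR^2}\eps}+\frac{k^2\Delta^2R^2}{\eps^2}.
\]
If $\delta\leqslant c\eps/(k^2S)$, then Algorithm~\ref{outer} makes $O(k^2S\Lambda^2)$ oracle calls.
\end{enumerate}
The method uses none of the parameters $k,\delta,\Delta,L,M$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorems~\ref{alg} and~\ref{geom}. For the second, Theorem~\ref{geom} and \eqref{omega} give
\[
sW_d(4Rs^{-3/2})\leqslant C\left(\frac{LR^2}{s^2}+\frac{k\Delta R}{\sqrt s}+k^2s\delta\right).
\]
Let $s$ be the least power of two above $C_1S$. If $C_1$ is large and $c$ is then chosen small, the right-hand side is at most $\eps/16$, and Theorem~\ref{alg} applies.
\end{proof}

In particular, the largest jumps on each line can be left out of the parameter $\Delta$ in \eqref{rate}.

\begin{corollary}
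Suppose that for every line, parametrized by arc length, the restriction $\varphi$ of $f$ satisfies $\varphi''\leqslant L\,dt+\nu$. Here $\nu$ is a positive measure whose mass outside some $k$ points is at most $\Delta$. Then Algorithm~\ref{outer} makes
\[
O\left((k+1)^2\left(1+\sqrt{\frac{LR^2}\eps}+\frac{\Delta^2R^2}{\eps^2}\right)\Lambda^2\right)
\]
oracle calls.
\end{corollary}

\begin{proof}
Divide a segment into $q=2(k+1)$ equal parts. The interiors of at least $q/2$ of them miss the exceptional points, and one of these interiors has $\nu$-measure at most $2\Delta/q$. So $f$ admits a $(0,2\Delta/q,L)$-model on a fraction $1/q$ of every segment.
\end{proof}

\begin{remark}
For fixed $k$ and $\delta=0$, the second estimate of Theorem~\ref{main} is optimal up to logarithms, since the class contains all $L$-smooth and all $\Delta/2$-Lipschitz convex functions \cite{NY}. We do not claim that the powers of $k$ are optimal.
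\end{remark}

\begin{remark}
Suppose that on a fraction $1/k$ of every segment the derivative along the segment is H\"older with exponent $\nu\in[0,1]$ and constant $L_\nu$. Then $\omega_k(r)\leqslant L_\nu(r/k)^{1+\nu}$. The first assertion of Theorem~\ref{main} applies with
\[
s=O\bigl(1+(k^{1-\nu}L_\nu R^{1+\nu}/\eps)^{2/(1+3\nu)}\bigr).
\]
This is the exponent obtained in \cite{Nesterov} under a global H\"older condition.
\end{remark}

\section{On the complexity of classes defined by the jumps of the derivative along lines}

For globally Lipschitz functions the dimension $O(k^2)$ can be replaced by $O(k)$, provided that whole lines are considered. This leads to matching bounds.

\begin{definition}
For a Lipschitz convex function $f:\R^n\to\R$ and an integer $k\geqslant0$ put
\[
\Delta_k(f)=\sup_\varphi\ \inf_{|T|\leqslant k}\varphi''(\R\setminus T).
\]
Here $\varphi(t)=f(x+tv)$ with $\|v\|=1$ runs over the restrictions of $f$ to lines, and $T$ runs over sets of at most $k$ points.
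\end{definition}

Thus $\Delta_0(f)$ plays the role of $\Delta$ in \eqref{model} with $L=\delta=0$, and $\Delta_k(f)$ is what remains after the $k$ largest jumps on each line are removed.

\begin{lemma}\label{hom}
If $f$ is convex and Lipschitz on $\R^n$, then $W_d(r)\leqslant32\Delta_k(f)\,r$ for $d=400(k+1)+3$ and all $r>0$.
\end{lemma}

\begin{proof}
The recession function $f_\infty(y)=\lim_{\lambda\to\infty}f(\lambda y)/\lambda$ is finite and sublinear, and $f(x+y)\leqslant f(x)+f_\infty(y)$. Put $q=2(k+1)$ and $K=100q$. In a given $d$-dimensional subspace choose a copy of $\C^{K+1}$ orthogonal to a subgradient of $f_\infty$ at $0$. On this copy $f_\infty\geqslant0$.

By Lemma~\ref{BU} there is a unit vector $v$ for which the Fourier coefficients of orders $1,\dots,K$ of $f_\infty(e^{\ii\theta}v)$ vanish. Let $t$ be the mean of this function. If $t=0$, then $f_\infty(\pm v)=0$ and we are done. Otherwise Lemma~\ref{round} gives
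\[
\bigl|f_\infty(zv)-t|z|\bigr|\leqslant20t|z|/K^2\qquad\forall z\in\C .
\]

Divide the segment $\{(1+\ii\tau)v:0\leqslant\tau\leqslant1\}$ into $q$ equal parts. On each part the second difference of $f_\infty$ is at least
\[
t\left(\frac{2^{-3/2}}{4q^2}-\frac{80\sqrt2}{K^2}\right)>\frac t{16q^2}.
\]
For large $\lambda$ the second differences of $f(\lambda\,\cdot)/\lambda$ also exceed $t/(16q^2)$. Its second derivative along the line then gives mass at least $t/(8q)$ to the interior of each part.

Any $k$ points miss at least $q/2$ of these interiors, and the rescaling does not change $\Delta_k$. Hence $\Delta_k(f)\geqslant t/16$. Finally, $f(x\pm rv)-f(x)\leqslant2tr$.
\end{proof}

For lower bounds we use the standard random rotation argument (see \cite{WS}). Given $N$, put
\[
\eta=\tfrac18N^{-3/2},\qquad\Omega_j=\{y\in\R^N:\ |y_l|<\eta/4\ \text{ for all }l\geqslant j\}.
\]
We call a convex function $F:\R^N\to\R$ a \emph{chain} if, for each $j\leqslant N$, it coincides on $\Omega_j$ with a convex function $F_j$ of $y_1,\dots,y_j$ alone.

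\begin{lemma}\label{chain}
Let $F$ be a chain, $G>0$, $n\geqslant N+32N^2/\eta^2$ and $Q=B(0,R)\subset\R^n$. Consider any randomized method that makes fewer than $N$ calls. There is an $n\times N$ matrix $U$ with orthonormal columns such that, for $f(x)=GR\,F(U^Tx/R)$, the output $x\in Q$ satisfies $U^Tx/R\in\Omega_N$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We may assume that $G=R=1$. Fix the random seed and choose $U=(u_1,\dots,u_N)$ uniformly. Consider the run in which the $j$-th query $x^j$ is answered using $F_j$, and let $x^N$ be its output. Then $x^j$ depends only on $u_1,\dots,u_{j-1}$. For $l\geqslant j$, Chebyshev's inequality gives
\[
\Pr\bigl(|\langle x^j,u_l\rangle|\geqslant\eta/4\bigr)\leqslant\frac{16}{\eta^2(n-N)}.
\]
So with probability at least $1/2$ we have $U^Tx^j\in\Omega_j$ for all $j$. The sets $\Omega_j$ are open, so this run then coincides with the true one. It remains to average over the seed and fix $U$.
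\end{proof}

\begin{theorem}\label{profile}
Let $M\geqslant\Delta_0\geqslant\Delta_1\geqslant\dots\geqslant0$. Consider the $M$-Lipschitz convex functions on $\R^n$ with $\Delta_k(f)\leqslant\Delta_k$ for all $k$, and put
\[
N_*=\min_{k\geqslant0}\,(k+1)\left(1+\frac{\Delta_k^2R^2}{\eps^2}\right).
\]
On this class Algorithm~\ref{outer} makes $O(N_*\Lambda^2)$ oracle calls. Conversely, let $Q=B(0,R)$ and let $n$ be sufficiently large. Then any method that finds an $\eps$-solution with probability greater than $1/2$ for every function of the class needs at least $\lfloor N_*/17\rfloor$ calls.
\end{theorem}

\begin{proof}
By Lemma~\ref{hom}, condition \eqref{cond} holds for each $k$ with $d=O(k+1)$ and $s=O(1+\Delta_k^2R^2/\eps^2)$. This gives the upper bound.

For the lower bound let $N=\lfloor N_*/17\rfloor\geqslant1$ and take Nemirovski's function $F(y)=\max_{i\leqslant N}(y_i-i\eta)$. It is a chain. On $\Omega_N$ we have $F\geqslant-\frac54N\eta=-\frac5{32}N^{-1/2}$, while its minimum on the unit ball is at most $-N^{-1/2}$. Lemma~\ref{chain} with $G=2\eps\sqrt N/R$ therefore gives a function $f$ on which the error exceeds $\eps$ with probability at least $1/2$.

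It remains to check that $f$ is in the class. Along a line, its slopes are among the numbers $Gv_1,\dots,Gv_N$, where $\sum v_i^2\leqslant1$. So $\Delta_k(f)=0$ for $k\geqslant N-1$. At most $k$ slopes exceed $G/\sqrt{k+1}$ in absolute value. Remove the kink after each such negative slope and the kink before each such positive slope. The remaining jumps lie between $\pm G/\sqrt{k+1}$, so
\begin{equation}\label{tail}
\Delta_k(f)\leqslant\frac{2G}{\sqrt{k+1}}.
\end{equation}
For $k<N$ we have $(k+1)\Delta_k^2R^2/\eps^2\geqslant N_*-N\geqslant16N$. This means that $2G/\sqrt{k+1}\leqslant\Delta_k$. In particular, $G\leqslant M$.
\end{proof}

\begin{corollary}
Let $0<p<1$ and $\Delta R/\eps\geqslant2$. Consider the $\Delta$-Lipschitz convex functions whose derivative along every line changes only by jumps $J_1,J_2,\dots$ with $\sum J_i^p\leqslant\Delta^p$. In sufficiently high dimension, the complexity of minimizing them on $B(0,R)$ is
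\[
\left(\frac{\Delta R}\eps\right)^{\min\left\{2,\ \frac p{1-p}\right\}}
\]
up to constants and powers of $\ln(\Delta R/\eps)$ that depend only on $p$.
\end{corollary}

\begin{proof}
Order the jumps decreasingly. Then $J_{k+1}\leqslant\Delta(k+1)^{-1/p}$, and so $\Delta_k(f)\leqslant\Delta(k+1)^{1-1/p}$. The upper bound follows from Theorem~\ref{profile}. We take $k=0$ if $p\geqslant2/3$, and $k+1=\lceil(\Delta R/\eps)^{p/(1-p)}\rceil$ otherwise.

For the lower bound take the function from the preceding proof, with arbitrary $N$ and $G=2\eps\sqrt N/R$. By \eqref{tail} and H\"older's inequality,
\[
\sum_{2^l\leqslant i<2^{l+1}}J_i^p\leqslant2^{l(1-p)}\bigl(2G\,2^{-l/2}\bigr)^p .
\]
Summing over $2^l\leqslant N$ gives $\sum J_i^p\leqslant(2G)^p\max\{1,N^{1-3p/2}\}\log_2(2N)$. Thus the function is in the class whenever
\[
4N^{\max\{1/2,\ 1/p-1\}}\bigl(\log_2(2N)\bigr)^{1/p}\leqslant\Delta R/\eps .\qedhere
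\]
\end{proof}

\section{A lower bound for functions with a bounded sum of diameters of subdifferentials along segments}

The jump of the derivative along a line can be much smaller than the diameter of the subdifferential at the same point. A bound on the sum of diameters, as in \cite{Ston18,Ston19}, is therefore a stronger assumption than a bound on the sum of jumps. A segment may lie inside the set of kinks of a polyhedral function, so we use the following convention.

\begin{definition}
A point of a segment $I$ is an \emph{isolated kink} if it is an isolated point of the set $\{x\in I:\diam\partial f(x)>0\}$. We denote by $\mathcal D(f)$ the supremum, over segments $I\subset Q$, of the sum of $\diam\partial f(x)$ over the isolated kinks of $I$.
\end{definition}

Let $Q$ be a ball and let $f$ be polyhedral with $\mathcal D(f)\leqslant\Delta$. A generic segment has only isolated kinks, so any two subgradients at interior points of $Q$ differ by at most $\Delta$. Thus \eqref{model} holds there with $L=\delta=0$. We show that the corresponding estimate \eqref{rate} is optimal up to logarithms.

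\begin{theorem}\label{diam}
Let $N\geqslant2$, $\Delta>0$, $n\geqslant CN^5$ and $Q=B(0,R)\subset\R^n$. For every randomized method that makes fewer than $N$ calls, there is a convex polyhedral function $f$ with $\mathcal D(f)\leqslant\Delta$ such that, with probability at least $1/2$, the output $x$ satisfies
\[
f(x)-f^*\geqslant\frac{c\,\Delta R}{\sqrt N\,\ln^3N}.
\]
\end{theorem}

The construction softens the $i$-th term of Nemirovski's maximum at the scale of the coordinates $y_i,\dots,y_N$. This scale is negligible until the method has discovered these coordinates.

\begin{proof}
\emph{Step 1. The function.}
Keep $\eta=\frac18N^{-3/2}$ and put $H=\lceil\log_2(16N^2/\eta)\rceil$. For $i\leqslant N$, let $\mathcal B_i$ consist of the constant function $\eta$ and the functions $\pm y_l$ with $l\geqslant i$. Put
\[
\mu_i(y)=\max_{b\in\mathcal B_i}b(y)=\max\{\eta,|y_i|,\dots,|y_N|\}.
\]
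For $\alpha=(i,b,m)$ with $b\in\mathcal B_i$ and $m\in\{0,\dots,H\}$, define an affine function and a weight by
\[
\ell_\alpha(y)=y_i-i\eta+\frac14\left(1+\frac mH\right)b(y),\qquad w_\alpha=2^{-m}.
\]
Let $F(y)$ be the unique solution of
\begin{equation}\label{implicit}
\sum_\alpha w_\alpha\bigl(\ell_\alpha(y)-F(y)\bigr)_+=\frac\eta8 .
\end{equation}
Equivalently,
\begin{equation}\label{maxform}
F(y)=\max_{A\neq\emptyset}\frac{\sum_{\alpha\in A}w_\alpha\ell_\alpha(y)-\eta/8}{\sum_{\alpha\in A}w_\alpha},
\end{equation}
so $F$ is convex and polyhedral. Taking one-element sets with $m=0$ gives the first of the inequalities
\begin{equation}\label{sandwich}
F\geqslant y_i-i\eta+\frac{\mu_i}8,\qquad\ell_\alpha\leqslant y_i-i\eta+\frac{\mu_i}2 ,
\end{equation}
and the second is immediate. From the first it follows that
\begin{equation}\label{active}
\ell_\alpha(y)\geqslant F(y)\quad\Longrightarrow\quad b(y)\geqslant\mu_i(y)/4 .
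\end{equation}

\emph{Step 2. $F$ is a chain with a large gap.}
Let $y\in\Omega_j$. By \eqref{active}, every $\ell_\alpha$ with $b=\pm y_l$ and $l\geqslant j$ lies below $F$ at $y$. For $i>j$, \eqref{sandwich} gives $\ell_\alpha(y)\leqslant-j\eta-\eta/4<F(y)$. Deleting all these terms from \eqref{implicit} defines the required function $F_j$.

On $\Omega_N$ we have $F\geqslant-\frac5{32}N^{-1/2}$. At the unit vector $y=-N^{-1/2}(1,\dots,1)$ we have $F\leqslant\max_\alpha\ell_\alpha\leqslant-\frac12N^{-1/2}$. Lemma~\ref{chain} thus gives $f(x)=GR\,F(U^Tx/R)$ for which the error exceeds $GR/(4\sqrt N)$ with probability at least $1/2$.

It remains to prove that $\mathcal D(f)\leqslant CGH^3$, for then we take $G=\Delta/(CH^3)$. A segment of $Q$ corresponds to an affine path $y(\tau)$ in the unit ball of $\R^N$, with speed at most $1$ and parameter interval of length at most $2$. We regard all functions of $y$ as functions of $\tau$.

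\emph{Step 3. Reduction to a weighted count.}
Put $A_+=\{\alpha:\ell_\alpha>F\}$ and $A_0=\{\alpha:\ell_\alpha=F\}$. Let $S_+$ and $S_0$ be their total weights. The maximum in \eqref{maxform} is attained exactly when $A_+\subset A\subset A_+\cup A_0$. Since $\|\nabla\ell_\alpha\|\leqslant3/2$, the gradient for each such $A$ is within $3S_0/S_+$ of the gradient for $A_+$. Hence
\[
\diam\partial F\leqslant6S_0/S_+ .
\]

Call $(\alpha,\tau)$ an \emph{event} if $\tau$ is an isolated kink and $\alpha\in A_0(\tau)$. We claim that each $\alpha$ takes part in at most two events. Otherwise the concave function $\ell_\alpha-F$ vanishes near the middle one of three event times, and $F$ is affine there. The terms of \eqref{implicit} are then locally convex with a constant sum, so each of them is locally affine. Therefore $A_+$, $A_0$ and $\partial F$ are locally constant, and the kink is not isolated. This proves the claim.

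It now suffices to show that
\begin{equation}\label{goal}
\sum_{\text{events }(\alpha,\tau)}\frac{w_\alpha}{S_+(\tau)}=O(H^3).
\end{equation}
In the unit ball $\ell_\alpha-F\leqslant1$ by \eqref{sandwich}, so $S_+\geqslant\eta/8$ by \eqref{implicit}. There are at most $2N^2$ indices with $m=H$, and their total weight is at most $\eta/8$. They contribute at most $2$ to \eqref{goal}. From now on we consider only events with $m<H$, and we write $\alpha^+=(i,b,m+1)$.

\emph{Step 4. Splitting the events into $O(H^2)$ groups.}
First split the events according to the number $\sigma\in\{\eta,2\eta,4\eta,\dots\}$ with $\sigma\leqslant\mu_i(\tau)<2\sigma$. For each $\sigma$, choose an event with the least index $i$ and call its time $\tau_0$. Split further according to the least $\rho\in\{\eta,2\eta,4\eta,\dots\}$ with $|\tau-\tau_0|\leqslant\rho$. Both $\sigma$ and $\rho$ take $O(H)$ values.

Fix a group $(\sigma,\rho)$ and an event $(\alpha,\tau)$ in it, with $\alpha=(i,b,m)$. For $l\geqslant i$ we have $|y_l|<2\sigma$ at $\tau$. By the choice of $\tau_0$, the same holds at $\tau_0$. If $\rho>\eta$, then $|\tau-\tau_0|>\rho/2$, and hence
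\begin{equation}\label{slope}
|y_l'|\leqslant8\sigma/\rho\quad(l\geqslant i),\qquad|\ell_{\alpha^+}'|\leqslant12\sigma/\rho .
\end{equation}
If $\rho=\eta$, these bounds follow from $|y_l'|\leqslant1$.

Let $I$ be the smallest interval containing all event times of the group, so that $|I|\leqslant2\rho$. For $\tau'\in I$, \eqref{sandwich} and \eqref{slope} give
\[
F(\tau')\geqslant y_i(\tau')-i\eta\geqslant y_i(\tau)-i\eta-16\sigma\geqslant\ell_\alpha(\tau)-17\sigma=F(\tau)-17\sigma .
\]
The convex function $F$ attains its maximum on $I$ at an endpoint, which is an event time. So its oscillation on $I$ is at most $17\sigma$, and its total variation on $I$ is at most $34\sigma$.

\emph{Step 5. Each group contributes $O(H)$.}
The measure $(|F'|+12\sigma/\rho)\,d\tau$ has mass at most $58\sigma$ on $I$. Divide $I$ into at most $1000H$ intervals, each of mass less than $\sigma/(16H)$. At an event $(\alpha,\tau)$ of the group, \eqref{active} gives
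\[
\ell_{\alpha^+}(\tau)-F(\tau)=\frac{b(\tau)}{4H}\geqslant\frac\sigma{16H}.
\]
By \eqref{slope}, it follows that $\alpha^+\in A_+$ throughout the small interval containing $\tau$.

The map $\alpha\mapsto\alpha^+$ is injective, $w_\alpha=2w_{\alpha^+}$, and each $\alpha$ occurs in at most two events. Hence the events of the group in one small interval have total weight at most $4S_+(\tau')$, for every $\tau'$ in that interval. They contribute at most $4$ to \eqref{goal}. Summing over the $O(H)$ intervals and the $O(H^2)$ groups proves \eqref{goal}.
\end{proof}

\section*{Conclusion}

We have studied three kinds of assumptions on the restrictions of a convex function to segments.

A quadratic model on a fixed fraction of every segment gives the same dependence on the accuracy as a global model, up to logarithms. One method adapts to the fraction and to the parameters of the model, and it certifies the accuracy of its output.

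For globally Lipschitz functions, bounds on the quantities $\Delta_k(f)$ determine the worst-case complexity up to logarithms. For $p$-summable jumps of the derivative, the threshold for improving on $\eps^{-2}$ is $p=2/3$. A bound on the sum of the diameters of the subdifferentials at isolated kinks gives no polynomial improvement.

Several questions remain open. We do not know the best power of $k$ in Theorem~\ref{main}, or whether Theorem~\ref{geom} holds with $d=O(k)$. Algorithm~\ref{inner} uses exact integrals over polyhedra, and we have not analyzed its arithmetic cost. All results are for the Euclidean norm, and their extension to other prox-structures is also open.

\end{document}
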